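\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathsf G}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Critical Initialization at Finite Width and Arbitrary Depth:\\ Partial Jacobians with LayerNorm and Residual Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

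\begin{document}
\maketitle

\begin{abstract}
Criticality of a deep network is usually studied by sending the width $N$ to infinity before the depth. In this limit Doshi, He and Gromov computed the correlation length of networks with LayerNorm and residual connections, and found that unit residual strength makes every initialization critical. We prove a finite-width theorem for the same networks with Lipschitz activations, with no restriction on the depth. We determine the layer-to-layer growth of the averaged partial Jacobian norm, including its exact $1/N$ correction, up to an error $O(N^{-3/2+\delta})$ that is uniform in depth. This yields the finite-width correlation length and critical exponent. At unit residual strength, power-law growth persists to infinite depth at every sufficiently large fixed width, and the infinite-width formula stays accurate up to depth $e^{o(N)}$. This range is sharp. For ReLU without biases, which is critical at infinite width, every residual strength below one is chaotic at large finite width.
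\end{abstract}

\section{Introduction}

The trainability of a deep network depends on how its gradients scale with depth at initialization. At infinite width this scaling follows from deterministic recurrences \cite{poole,schoenholz}. Such a limit does not describe a network of fixed width as it grows deeper: errors accumulate, and averaged gradient norms can be dominated by rare initializations.

We study this problem for the architecture of Doshi, He and Gromov \cite{dhg}. For $F\in\mathbb R^N$ write $[F]=N^{-1}\sum_iF_i$. Products and functions of vectors act coordinatewise. The preactivations $h^l\in\mathbb R^N$ obey
\begin{equation}\label{eq:net}
h^{l+1}=W^{l+1}\phi(\tilde h^l)+b^{l+1}+\mu h^l,\qquad
\tilde h=\frac{h-[h]}{\sqrt{[h^2]-[h]^2}},
\end{equation}
with independent $\mathcal N(0,\sigma_w^2/N)$ weights and $\mathcal N(0,\sigma_b^2)$ biases. For a fixed input, the first layer gives $h^1\sim\mathcal N(0,\K^1I)$, and we assume $\K^1>0$. Let $\G(f)$ be the standard Gaussian mean of $f$, and put
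\[
A=\sigma_w^2\G(\phi'^2),\qquad B=\sigma_w^2\G(\phi^2)+\sigma_b^2,\qquad \kappa=A/B,\qquad \K^{l+1}=\mu^2\K^l+B .
\]

\subsection{Results}

\begin{definition}[\cite{dhg}]
The averaged partial Jacobian norm (APJN) is $\J^{l_0,l}=N^{-1}\E\|\partial h^l/\partial h^{l_0}\|_F^2$.
\end{definition}

In the sequential infinite-width limit, \cite{dhg} obtains $\J_\infty^{l_0,l}=\prod_{j=l_0}^{l-1}(\mu^2+A/\K^j)$. Its main theorem gives the correlation length $\xi=|\log(\mu^2+(1-\mu^2)\kappa)|^{-1}$, which diverges at $\mu=1$. Our result takes no limit in the width.

\begin{theorem}[Main result]\label{thm:main}
Let $\phi$ be Lipschitz and $A>0$. Suppose that for some $C_0$,
\begin{equation}\label{eq:nd}
\sigma_w^2\phi(u)^2+\sigma_b^2\ge \min(u,1)^2/C_0\qquad\text{for all }u\ge0 .
\end{equation}
For every $\delta>0$ there are $C$ and $N_*$, depending only on $\phi,\sigma_w,\sigma_b,\delta$, such that for all $N\ge N_*$, $\mu\ge0$, $\K^1>0$ and \textbf{all} $l\ge l_0\ge1$,
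\begin{equation}\label{eq:main}
\frac{\J^{l_0,l+1}}{\J^{l_0,l}}=\mu^2+\frac{B}{\K^l}\Big(\kappa+\frac{\Gamma_l}{N}+\mathcal E\Big),\qquad |\mathcal E|\le CN^{-3/2+\delta}.
\end{equation}
The numbers $\Gamma_l$, given in Definition~\ref{def:gamma}, do not depend on $N$ and satisfy $|\Gamma_l|\le C$. For $\mu\in[0,1]$ they converge as $l\to\infty$ to the constant $\Gamma(\mu)$ in \eqref{eq:Gmu}.
\end{theorem}

\begin{corollary}\label{cor:main}
Under these assumptions the following hold for $N\ge N_*$.
\begin{enumerate}
\item[(i)] Let $\tau=\sum_{j=l_0}^{l-1}B/\K^{j+1}$. Then $|\log(\J^{l_0,l}/\J_\infty^{l_0,l})|\le C\tau/N$. Fix $\mu\in[0,1]$, $l_0$ and $\K^1$, and suppose $\Gamma(\mu)\ne0$. As $N\to\infty$ with $l=l(N)$, the ratio $\J^{l_0,l}/\J^{l_0,l}_\infty$ tends to $1$ if and only if $\tau=o(N)$.
\item[(ii)] For $\mu<1$, every limit point $\xi^{-1}$ of $l^{-1}|\log\J^{l_0,l}|$ as $l\to\infty$ satisfies
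\[
\xi^{-1}=\Big|\log\Big(\mu^2+(1-\mu^2)\Big(\frac AB+\frac{\Gamma(\mu)}N+O(N^{-3/2+\delta})\Big)\Big)\Big| .
\]
\item[(iii)] For $\mu=1$ the APJN grows polynomially. Every limit point of $\log\J^{l_0,l}/\log l$ equals $A/B+\Gamma(1)/N+O(N^{-3/2+\delta})$.
\end{enumerate}
\end{corollary}

The effective aspect ratio is therefore $\tau/N$. At large depth it behaves as $(1-\mu^2)l/N$ for $\mu<1$, and as $(\log l)/N$ for $\mu=1$.

\begin{remark}
Condition \eqref{eq:nd} is automatic when $\sigma_b>0$. At $\sigma_b=0$ it holds for ReLU, leaky ReLU, GELU, SiLU, erf and tanh. Some condition is needed. For $\phi(u)=(u-2)_+$ and $\sigma_b=\mu=0$, a whole layer vanishes with positive probability, and \eqref{eq:net} is undefined.
\end{remark}

\subsection{Related Work}

The closest work is \cite{dhg}. It introduced the APJN, derived the leading term of \eqref{eq:main}, and observed that larger $\mu$ reduces finite-width effects. Subexponential gradient growth in residual networks appears earlier in \cite{yang,labatie}. Alekseev \cite{alekseev} extended the APJN recurrences to transformers within a mean-field approximation.

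For networks without normalization, corrections governed by depth over width were developed in \cite{haninnica,roberts,hanin,li}. Caesar \cite{caesar} gives $1/N$ corrections to the drift and variance of the log gradient norm in feedforward networks, and the resulting shift of the edge of chaos. Kogler, Schwarz and Kittle \cite{kogler} compute fixed-width Lyapunov exponents for leaky ReLU networks. Seleznova \cite{seleznova} identifies the depth at which infinite-width theory fails for linear recurrences.

Several estimates are known to be uniform in depth. Hayou and Yang \cite{hayou} treat the forward pass of residual networks whose branches are scaled by $L^{-1/2}$, where $L$ is the total depth. Joudaki, Daneshmand and Bach \cite{joudaki} control Gram matrices under BatchNorm to accuracy about $N^{-1/2}$, assuming geometric ergodicity. Meterez et al.\ \cite{meterez} bound gradients under BatchNorm for linear activations and orthogonal weights. Theorem~\ref{thm:main} concerns Jacobians of nonlinear networks, needs neither branch scaling nor a mixing assumption, and identifies the first correction. We know of no earlier depth-uniform version of \eqref{eq:main}, even at leading order.

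Our proof uses several standard ideas: conditional Gaussianity of a layer, Feynman--Kac reweighting \cite{delmoral}, completing the variance of a martingale \cite{bolthausen}, and the parametrix method \cite{konakov}. The notation $\prec$ is adapted from \cite{eky}. The estimates we need are proved below.

\section{Recurrence Relations}

We first reduce the APJN to a Markov chain for two vectors, and then state the recurrences for its $1/N$ correction. Fix a bounded Borel version of $\phi'$ and set
\[
f_a=\sigma_w^2\phi'^2/B,\qquad f_b=(\sigma_w^2\phi^2+\sigma_b^2)/B,\qquad f_c=\sigma_w^2\phi\phi'/B .
\]
Write $f_n=\G(f\,\He_n)/\sqrt{n!}$ for the Hermite coefficients of $f$, and $a_n,b_n,c_n$ for those of $f_a,f_b,f_c$. Then $a_0=\kappa$ and $b_0=1$. Since $f_b'=2f_c$, we have $\sqrt n\,b_n=2c_{n-1}$.

Let $v^{l_0}$ be an independent standard Gaussian vector, and define
\[
y^l=\frac{h^l}{\sqrt{\K^l}},\qquad v^l=\sqrt{\frac{\K^{l_0}}{\K^l}}\,\frac{\partial h^l}{\partial h^{l_0}}v^{l_0},\qquad
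\eps_l=\frac B{\K^{l+1}},\qquad \rho_l=\sqrt{1-\eps_l},\qquad \chi_l=\rho_l^2+\kappa\eps_l .
\]
We often omit the layer index and mark the next layer by $+$. Put $S=[y^2]-[y]^2$ and $u=(y-[y])/\sqrt S$. Let $Q$ be the orthogonal projection onto $\{\mathbf 1,u\}^\perp$.

\begin{proposition}\label{prop:chain}
Given the past, the rows of $(y^+,v^+)-\rho(y,v)$ are independent $\mathcal N(0,\eps\Sigma)$ vectors, where
\[
\Sigma=\begin{pmatrix}\beta&\gamma\\ \gamma&\alpha\end{pmatrix},\qquad
\beta=[f_b(u)],\quad \gamma=\frac{[f_c(u)\,Qv]}{\sqrt S},\quad \alpha=\frac{[f_a(u)(Qv)^2]}{S}.
\]
Let $V_{l_0}=1$, $V^+=\rho^2V+\eps\alpha$ and $n_l=\E V_l$. Then $n_l=\E[(v^l)^2]$, and
\begin{equation}\label{eq:exact}
\J^{l_0,l}=\frac{\K^l}{\K^{l_0}}\,n_l,\qquad \frac{\J^{l_0,l+1}}{\J^{l_0,l}}=\mu^2+\frac B{\K^l}\,\frac{\E\alpha_l}{n_l}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:nd}, $\beta>0$. Hence every $h^l$ has a density and the chain rule applies almost surely. The derivative of LayerNorm is $Q/\sqrt{\K^lS}$. Both increments are linear in the fresh Gaussian weights and biases, which gives $\Sigma$. Finally, $\E[v^2]$ and $\E V$ obey the same recurrence. They are finite for large $N$ by Lemma~\ref{lem:lyap}.
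\end{proof}

This chain makes sense for any sequence $\eps_l\in(0,1]$, which we call a \emph{schedule}.

\begin{definition}[Finite-width coefficients]\label{def:gamma}
Given numbers $(\theta_n,\omega_n)_{n\ge3}$, $(\eta_n)_{n\ge2}$ and $m_1,m_2,m_3$, put
\begin{align*}
\mathcal X(f)&=-\tfrac14\G(\He_4f)+\sum_{n\ge3}\big(\omega_n-\tfrac n2\theta_nb_n\big)f_n,\\
\mathcal Z(f)&=-\G(u^2f)-m_3\G(f)-2\sum_{n\ge2}\sqrt n\,\eta_nc_nf_{n-1}.
\end{align*}
Start at $l=1$ with $\theta=\omega=\eta=0$ and $(m_1,m_2,m_3)=(-1,2,1)$, and iterate
\begin{equation}\label{eq:rec}
\begin{aligned}
\theta_n^+&=\rho^n(\rho^2\theta_n+\eps),\\
m_1^+&=\rho^2m_1+\eps(\mathcal X(f_b)-1)+\frac\eps\chi\Big\{\sum_{n\ge3}b_n\big(a_n(\rho^2\theta_n+\eps)-\kappa\eps\theta_nb_n\big)-\kappa\rho^2m_2\Big\},\\
m_2^+&=2+\rho^4(m_2-2)+\eps\sum_{n\ge3}b_n^2(2\rho^2\theta_n+\eps),\\
\omega_n^+&=\rho^n\Big(\omega_n+\frac\eps\chi(a_n-\kappa\theta_nb_n)\Big),\qquad\quad
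\eta_n^+=\frac{\rho^{n+1}}\chi(\rho^2\eta_n+\eps),\\
m_3^+&=1+\frac1\chi\Big(\rho^4(m_3-1)+\eps\sum_{n\ge2}c_n^2(2\rho^2\eta_n+\eps)\Big).
\end{aligned}
\end{equation}
In steps $l<l_0$, omit the term in braces and keep $\omega,\eta,m_3$ fixed. With all quantities taken at layer $l$, define
\begin{equation}\label{eq:Gl}
\Gamma_l=\mathcal X(f_a)+\mathcal Z(f_a)+\kappa(m_2-m_1)-\sum_{n\ge3}\theta_na_nb_n .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:step}
Under the assumptions of Theorem~\ref{thm:main}, uniformly over all schedules and all $l\ge l_0\ge1$,
\[
\E\alpha_l/n_l=\kappa+\Gamma_l/N+O(N^{-3/2+\delta})\qquad(N\ge N_*).
\]
Moreover,
\begin{equation}\label{eq:bounds}
0\le\theta_n,\eta_n\le 2/n,\qquad |\omega_n|\le C(|a_n|+|b_n|)/n,\qquad |m_i|,\,|\Gamma_l|\le C .
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:mom}--\ref{app:corr}. It works under the law reweighted by $V_l$, which describes the initializations that contribute to the APJN. We show that the neurons remain nearly Gaussian under this law at every depth, and then compute the leading deviation.

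\begin{remark}
Theorem~\ref{thm:step} also covers layer-dependent strengths $\mu_l$ and branch multipliers $\nu_l>0$. In that case $\K^{l+1}=\mu_l^2\K^l+\nu_l^2B$ and $\eps_l=\nu_l^2B/\K^{l+1}$. For $\mu_l=1$ and $\nu_l=L^{-1/2}$ we have $\sum_{l<L}\eps_l\le B/\K^1$. The relative error of the infinite-width APJN is then $O(1/N)$, uniformly in $L$.
\end{remark}

\section{Layer Normalization}

Without residual connections the chain can be solved exactly.

\begin{proposition}
Let $\mu=0$, $N\ge N_*$ and $l\ge l_0+2$. With $u$ uniform on the sphere $\{[u]=0,\ [u^2]=1\}$,
\[
\frac{\J^{l_0,l+1}}{\J^{l_0,l}}=\frac N{N-3}\,\E\left(\frac{[f_a(u)(1-(1+u^2)/N)]}{[f_b(u)]}-\frac{[(Qf_c(u))^2]}{N[f_b(u)]^2}\right).
\]
\end{proposition}

\begin{proof}
Put $D_l=\alpha_l/\beta_l-\gamma_l^2/\beta_l^2$. Given the past, $u^+$ is uniform and $NS^+/\beta$ is an independent chi-square variable with $N-1$ degrees of freedom. Also $Q^+v^+=\sqrt{\beta D_l}\,Q^+g$ for an independent standard Gaussian vector $g$. Since $Q_{ii}=1-(1+u_i^2)/N$, the conditional mean of $D_{l+1}$ is $D_l$ times the displayed constant. The conditional mean of $\alpha_{l+1}$ is also a constant multiple of $D_l$. Now use $n_{l+1}=\E\alpha_l$.
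\end{proof}

\section{Residual Connections + LayerNorm}

For $\mu>0$ successive layers are correlated, and the large-depth behavior is given by the fixed point of \eqref{eq:rec}. Put $\rho=\mu$, $\eps=1-\mu^2$, $\chi=\rho^2+\kappa\eps$, and
\begin{gather*}
\theta_n=\frac{\eps\rho^n}{1-\rho^{n+2}},\qquad \eta_n=\frac{\eps\rho^{n+1}}{\chi-\rho^{n+3}},\qquad \omega_n=\frac{\eps\rho^n(a_n-\kappa\theta_nb_n)}{\chi(1-\rho^n)},\\
m_2=2+\sum_{n\ge3}b_n^2\,\frac{2\rho^2\theta_n+\eps}{1+\rho^2},\qquad m_3=1+\sum_{n\ge2}c_n^2\,\frac{2\rho^2\eta_n+\eps}{\kappa+\rho^2}.
\end{gather*}
At $\mu=1$ these expressions are understood as limits. With these values, define
\begin{equation}\label{eq:Gmu}
\begin{aligned}
\Gamma(\mu)={}&\mathcal X(f_a-\kappa f_b)+\mathcal Z(f_a)+\kappa+\kappa\Big(1+\frac{\kappa\rho^2}\chi\Big)m_2\\
&-\sum_{n\ge3}b_n\Big(\theta_na_n+\frac\kappa\chi\big(a_n(\rho^2\theta_n+\eps)-\kappa\eps\theta_nb_n\big)\Big).
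\end{aligned}
\end{equation}
At $\mu=1$ we have $\theta_n=2/(n+2)$, $\eta_n=2/(n+1+2\kappa)$ and $\omega_n=2(a_n-\kappa\theta_nb_n)/n$. With $d_n=a_n-\kappa b_n$, formula \eqref{eq:Gmu} becomes
\begin{equation}\label{eq:G1}
\begin{aligned}
\Gamma(1)={}&2\kappa(1+\kappa)-\G(u^2f_a)-\tfrac14\G\big(\He_4(f_a-\kappa f_b)\big)+\sum_{n\ge3}d_n\Big(\frac{2d_n}n-b_n\Big)\\
&-\sum_{n\ge2}\frac{4c_n}{n+1+2\kappa}\Big(\frac{\kappa c_n}{1+\kappa}+\sqrt n\,a_{n-1}\Big).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:main} follows from \eqref{eq:exact} and Theorem~\ref{thm:step}. For $\mu\in[0,1]$ we have $\rho_l\to\mu$ and $\sum_l\eps_l=\infty$. Take the variables in the order $\theta,\eta,\omega,m_2,m_3,m_1$. Each recurrence has the form $x^+=x+\eps_l(g_l-k_lx)$, where $0\le\eps_lk_l\le1$, $g_l\to g$ and $k_l\to k>0$. The series pass to the limit by \eqref{eq:bounds} and dominated convergence. Hence $x\to g/k$. Substituting these limits in \eqref{eq:Gl} gives \eqref{eq:Gmu}.
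\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may take $\delta<1/2$. Since $\chi_j\ge\min(1,\kappa)$, equation \eqref{eq:main} gives
\[
\log\frac{\J^{l_0,l}}{\J_\infty^{l_0,l}}=\frac1N\sum_{j=l_0}^{l-1}\frac{\eps_j}{\chi_j}\big(\Gamma_j+O(N^{-1/2+\delta})\big).
\]
This is $O(\tau/N)$, and it equals $(\Gamma(\mu)/\chi+o(1))\tau/N$ when $\tau,N\to\infty$. Part (i) follows. For (ii) and (iii), sum the logarithm of \eqref{eq:main}, using $B/\K^l\to1-\mu^2$ and $B/\K^l\sim1/l$ respectively.
\end{proof}

\begin{proposition}\label{prop:relu}
For ReLU with $\sigma_b=0$, we have $\kappa=1$ and $\Gamma(\mu)\ge2/\pi$ for all $\mu\in[0,1]$. At the endpoints,
\[
\Gamma(0)=2-\frac2\pi,\qquad \Gamma(1)=\frac{93}{16}-\frac{20}{3\pi}\approx3.69 .
\]
\end{proposition}

The calculation is in Appendix~\ref{app:relu}. At infinite width this network is critical for every $\mu\le1$. At large finite width it is chaotic for every $\mu<1$, with $\xi\sim N/((1-\mu^2)\Gamma(\mu))$. It remains critical at $\mu=1$, with growth exponent $1+\Gamma(1)/N+O(N^{-3/2+\delta})$.

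\section{Conclusions}

We have controlled the APJN of \eqref{eq:net} at finite width and every depth. The accuracy of the infinite-width theory is governed by $\tau/N$, and the first corrections to the correlation length and the critical exponent are explicit. Criticality on a line of initializations can be destroyed by these corrections. Criticality at $\mu=1$ survives them.

\section{Limitations and Future Works}

The threshold $N_*$ is not explicit and depends on the initialization. We do not claim that the remainder $N^{-3/2+\delta}$ is optimal. In Corollary~\ref{cor:main} we locate all limit points, but do not prove that they coincide. The results concern the mean squared Jacobian of fully connected networks with Gaussian weights, and we report no experiments. Typical Jacobians, attention layers and training dynamics are left for future work.

\appendix

\section{Moment Bounds}\label{app:mom}

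\subsection{Conventions}

Constants and lower bounds on $N$ never depend on the depth, on $l_0$ or on the schedule. We assume $\eps_j<1$ until the last step of Appendix~\ref{app:corr}.

\paragraph{Preliminary steps.} For $j\le0$, put $\eps_j=1/2$ and $\Sigma_j=I$, and run the chain in its stationary standard Gaussian law. For $1\le j<l_0$, put $\Sigma_j=\mathrm{diag}([f_b(u)],1)$. This leaves the law from $l_0$ onward unchanged.

\paragraph{Continuous time.} Choose times with $t_{j+1}-t_j=-\log\rho_j^2$. Interpolate the chain by
\[
d(y,v)=-\tfrac12(y,v)\,dt+d(M^y,M^v).
\]
On $[t_j,t_{j+1})$, the rows of $(M^y,M^v)$ are conditionally independent Brownian motions with the frozen covariance $\Sigma_t=\Sigma_j$. Let $\F_t$ be the filtration. An index $j$ stands for the time $t_j$. Set
\[
\begin{pmatrix}V^y&V^c\\V^c&V\end{pmatrix}_t=\int_{-\infty}^te^{-(t-t')}\Sigma_{t'}\,dt',\qquad n_t=\E V_t=\E[v_t^2].
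\]
Stopping inside a step gives a chain with a shorter last step. Bounds on the state at grid times, proved for all schedules, therefore hold at all times. Define
\[
\hat\alpha=\frac\alpha V,\quad \hat\gamma=\frac\gamma{\sqrt V},\quad \psi=\frac{V^c}{\sqrt V},\quad R=\frac{[v^2]}V,\quad z=\frac{Qv}{\sqrt V},\quad \lambda=\frac{[uv]}{\sqrt{SV}},\quad s=S-1 .
\]
We have $\beta\le C$, $\gamma^2\le\alpha\beta$, $\psi^2\le V^y\le C$ and $\hat\alpha\le1+CR/S$.

\paragraph{Reweighting.} Let $\PP_t$ have density $V_t/n_t$, and let $\av\cdot_t$ be its expectation. Thus $\E\alpha_l/n_l=\av{\hat\alpha}_l$. We write $F\prec a$, or $F=O_\prec(a)$, if for all $p,\delta>0$ we have $\av{|F|^p}_t^{1/p}\le N^\delta a$ for large $N$. An event is \emph{overwhelming} if, for each $D$, its complement has probability at most $N^{-D}$ for large $N$.

Put $\kappa_0=\min(1,\kappa)/2$. We argue by induction on the hypothesis
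\[
(H_l):\qquad \av{\hat\alpha}_j\ge\kappa_0\quad\text{for all }j<l,
\]
which holds for $l=l_0$. Within step $j$, $\av{\hat\alpha}_t$ lies between $\av{\hat\alpha}_j$ and $1$, and $\dot n_t=(\av{\hat\alpha}_t-1)n_t$. So $(H_l)$ implies
\begin{equation}\label{eq:growth}
n_{j+1}\ge\kappa_0^{\eps_j}n_j\quad(j<l),\qquad e^{-(T-t)}n_t\le e^{-\kappa_0(T-t)}n_T\quad(t\le T\le t_l).
\end{equation}

\subsection{A Lyapunov function}

\begin{lemma}\label{lem:chi}
Let $g$ be standard Gaussian in $\mathbb R^d$, $q\ge1$, and $H=|x+\sqrt t\,g|^2$. Then $\|H\|_q\le|x|^2+(d+2q-2)t$. If $d>2q+2$, then $\|H^{-1}\|_q\le(|x|^2+(d-2q-2)t)^{-1}$.
\end{lemma}

\begin{proof}
Put $m_\pm(t)=\E H^{\pm q}$. The heat equation and Jensen's inequality give $m_+'\le q(d+2q-2)m_+^{1-1/q}$ and $m_-'\le-q(d-2q-2)m_-^{1+1/q}$. Integrate these inequalities.
\end{proof}

Fix an integer $q\ge3$ and $N\ge16q$. For a set $I$ of $4q$ indices, let $S_I$ be the empirical variance of $(y_i)_{i\in I}$. Averaging over all such sets, define $\Omega(y)=(\operatorname{avg}_IS_I^{-q})^{-1/q}$. Apply Lemma~\ref{lem:chi} with $d=4q-1$, and use the concavity of $x\mapsto(x^{-1/q}+t/4)^{-q}$. This gives
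\begin{equation}\label{eq:om1}
\|\Omega(y+\sqrt t\,g)^{-1}\|_q\le(\Omega(y)+t/4)^{-1}.
\end{equation}
At least half of the indices satisfy $|u_i|\le2[|u|]$. A fraction at least $4^{-4q}$ of the sets $I$ contains only such indices, so $\Omega\le4^5S[|u|]^2$. Also
\[
[|u|]=2[u_+]\le2[\min(u_+,1)(1+|u|)]\le4[\min(u_+,1)^2]^{1/2}.
\]
By \eqref{eq:nd}, there is therefore a constant $C_1$, \emph{independent of $q$}, with
\begin{equation}\label{eq:om2}
\Omega\le C_1S\min(1,[f_b(u)]).
\end{equation}
Put $S_0=1/(16C_1)$, $\Phi=(S+S_0)^2/\Omega$ and $U=V+[v^2]$. Then
\begin{equation}\label{eq:coercive}
1+S+S^{-1}+[f_b(u)]^{-1}\le C\Phi .
\end{equation}

\begin{lemma}\label{lem:lyap}
There is $k_0$ such that for $k\ge k_0$, $q\ge8k$ and $N\ge16q$, conditionally on the current state,
\[
\|U^+(\Phi^+)^k\|_2\le U\big((\kappa_0/e)^{\eps}\Phi^k+C_k\eps\big).
\]
\end{lemma}

\begin{proof}
Only constants marked $C_k$ depend on $k$. H\"older's inequality, Lemma~\ref{lem:chi} and \eqref{eq:om1} give
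\[
\|\Phi^+\|_{4k}\le\frac{(\rho^2S+S_0+2\eps\beta)^2}{\rho^2\Omega+\eps\beta/4}\le\frac{(\rho^2S+S_0)^2}{\rho^2\Omega+\eps\beta/8}+32\eps\beta\le\frac{\Phi r^2}{\rho^2+2\eps S_0/S}+C\eps,
\]
where $r=1-\eps S/(S+S_0)$. The second inequality is Cauchy--Schwarz and the third uses \eqref{eq:om2}. Now $\rho^2+2\eps S_0/S\ge r(1+\eps S_0/S)$ and $r\le(1+\eps S/(S+S_0))^{-1}$. Hence, for a large constant $C_2$,
\[
\|\Phi^+\|_{4k}\le\Phi/\Lambda+C\eps,\qquad \Lambda=1+\eps(1+S^{-1})/C_2 .
\]
Use convexity of $x^k$ with weights $\Lambda^{-1/2}$ and $1-\Lambda^{-1/2}\ge\eps/C$. It gives $\|(\Phi^+)^k\|_4\le\Lambda^{-k/2}\Phi^k+C_k\eps$.

By Lemma~\ref{lem:chi}, Bernoulli's inequality and \eqref{eq:coercive},
\[
\|U^+\|_4\le\rho^2U+3\eps\alpha\le U\big(1+C\eps(1+S^{-1})\big)\le U\min(\Lambda^{C_3},C\Phi).
\]
Thus $\|U^+(\Phi^+)^k\|_2\le U(\Lambda^{C_3-k/2}\Phi^k+C_k\eps\Phi)$. For large $k_0$ we have $\Lambda^{C_3-k/2}\le(\kappa_0/e^2)^\eps$. Finish with $C_k\Phi\le\kappa_0e^{-2}\Phi^k+C_k'$ and $1+\eps\le e^\eps$.
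\end{proof}

\begin{lemma}\label{lem:transfer}
Assume $(H_l)$ and let $j\le l$. Each fixed moment of $S$, $S^{-1}$, $[f_b(u)]^{-1}$, $R$ and $\hat\alpha$ at time $t_j$ is bounded under $\PP_j$ for large $N$. With $\tau=\sum_{i=j}^{l-1}\eps_i$,
\[
n_j/n_l+\av{(V_l/V_j)^2}_j\le Ce^{C\tau}.
\]
If $\tau=O(\log N)$, overwhelming events and $\prec$ bounds therefore transfer from $\PP_j$ to $\PP_l$.
\end{lemma}

\begin{proof}
Put $x_j=\E(U_j\Phi_j^k)/n_j$. By Lemma~\ref{lem:chi}, $x_j\le C_k$ for $j\le1$. Lemma~\ref{lem:lyap} and \eqref{eq:growth} give $x_{j+1}\le e^{-\eps_j}x_j+C_k\eps_j$. Thus $x_j$ is bounded, and \eqref{eq:coercive} applies.

Lemma~\ref{lem:chi} and convexity of $(x,V)\mapsto x^p/V^{p-1}$ give $\E(V^+(R^+)^p\mid\F_j)\le\rho^2VR^p+2^p\eps\alpha$. Hence $\av{R^p}_j\le2^p$, which also controls $\hat\alpha$.

Iterating Lemma~\ref{lem:lyap} gives $\E(V_l^2\mid\F_j)\le Ce^{C\tau}V_j^2(1+R_j)^2\Phi_j^{2k_0}$. Take $q=32k_0$ and use the moment bounds and \eqref{eq:growth} to obtain the display. When $\tau=O(\log N)$, the density $d\PP_l/d\PP_j$ has $L^2(\PP_j)$ norm at most $N^C$. Then $\|F\|_{L^p(\PP_l)}\le N^{C/p}\|F\|_{L^{2p}(\PP_j)}$, and $p$ may be taken arbitrarily large.
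\end{proof}

\section{Concentration at Every Depth}\label{app:conc}

The \emph{size} of a measurable function $f$ is $\sup_u|f(u)|/(1+|u|)^K$, where $K$ is arbitrary but fixed. Estimates are uniform over functions of size at most $1$, and scale linearly with the size. Such a function is \emph{tame} if it is locally Lipschitz and $f'$ has size at most $N^C$ for a fixed $C$. Let $\LL=\frac12(\partial_u^2-u\partial_u)$ and $P_r=e^{r\LL}$, so that $(P_rf)_n=e^{-nr/2}f_n$.

\begin{lemma}\label{lem:gauss}
Assume $(H_l)$. At time $T=t_l$ we have $\max_i(|u_i|+|z_i|)\prec1$. For tame $f$ with $\G(f)=0$ and $m=0,1,2$,
\[
[f(u)z^m],\quad S-V^y,\quad R-1,\quad [v]/\sqrt V,\quad \lambda S-\psi\ \prec\ N^{-1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independent Gaussians.} Let $g,g'$ be independent standard Gaussian vectors, let $u$ be the normalization of $g$, and let $z=Qg'$. Then $u=ag+b$ and $z=g'-a'g-b'$, where $a-1,b,a',b'\prec N^{-1/2}$.

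For deterministic $(a,b)\in[1/2,2]\times[-1,1]$, the average $[f(ag+b)g'^m]$ is within $N^{-1/2+\delta}$ of its mean with overwhelming probability. This follows from Hoeffding's inequality after truncation. Since $f$ is tame, a net of polynomial size makes the bound uniform in $(a,b)$. The mean vanishes at $(1,0)$. It is $C$-Lipschitz in $(a,b)$, as one sees by differentiating the Gaussian density. Thus $[f(u)z^m]\prec N^{-1/2}$. The empirical first and second moments of $(g,g')$ concentrate at the same rate, and all coordinates are $O_\prec(1)$.

\emph{Step 2: forgetting the past.} Fix a large $D$. We choose $D_1,D_2,D_3$ sufficiently large, in this order. Put $t_*=T-D_1\log N$, and let $t_j$ be the last grid time not exceeding $t_*$. Then $\sum_{i=j}^{l-1}\eps_i\le1+D_1\log N$, so Lemma~\ref{lem:transfer} applies. By \eqref{eq:growth},
\[
\big\langle e^{-(T-t_*)}U_{t_*}/V_T\big\rangle_T\le2N^{-\kappa_0D_1}.
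\]
Also $S_{t_*}\prec1$ under $\PP_j$ by Lemma~\ref{lem:chi}, and hence under $\PP_T$. Consider the contributions of times before $t_*$ to $y-[y]$, $v/\sqrt V$, $V^y$ and $\psi$ at time $T$, and their relative contribution to $V_T$. By Markov's inequality, all are $O(N^{-D})$ outside $\PP_T$-probability $O(N^{-D})$.

Lemma~\ref{lem:transfer} bounds the $\PP_T$-means of $V_T/V_j$ and $V_j/V_T$ by a power of $N$. We may therefore also assume that both ratios are at most $N^{D_2}$.

\emph{Step 3: completing the variance.} Under $\PP_j$, consider the local martingale
\[
H_t=\int_{t_*}^te^{-(T-t')/2}\,d\big(M^y,M^v/\sqrt{V_j}\big)_{t'}.
\]
Distinct rows have zero covariation, and all rows have the same $2\times2$ bracket $C_t$. For a deterministic positive definite matrix $\Theta$, let $t_\Theta$ be the first time $\Theta-C_t$ is singular, capped at $T$. Put
\[
H^\Theta=H_{t_\Theta}+G(\Theta-C_{t_\Theta})^{1/2},
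\]
where $G$ is an independent standard Gaussian $N\times2$ matrix. The rows of $H^\Theta$ are exactly independent $\mathcal N(0,\Theta)$ vectors. Indeed, for deterministic $\Xi$, the process $\exp(i\operatorname{tr}\Xi^TH_t+\frac12\operatorname{tr}\Xi C_t\Xi^T)$ stopped at $t_\Theta$ is a bounded martingale.

Let $\Theta$ range over positive definite matrices with entries in $N^{-D_3}\mathbb Z$ of modulus at most $2N^{D_2}$. There are polynomially many. By a union bound and transfer, Step 1 applies simultaneously to the Cholesky whitenings of all the $H^\Theta$, with overwhelming $\PP_T$-probability.

On the event of Step 2, some $\Theta$ makes $\Theta-C_T$ positive definite with norm $O(N^{-D_3})$. Since $C_t$ is increasing, $t_\Theta=T$ for this choice. Up to a constant shift of $y$ and entrywise errors $N^{C-D}$, we obtain
\[
y=\ell_{11}g,\qquad v/\sqrt V=\ell_{12}g+\ell_{22}g',\qquad \ell^T\ell=\begin{pmatrix}V^y&\psi\\ \psi&1\end{pmatrix}.
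\]
Here $(g,g')$ is one of the whitened pairs, and $\ell$ is upper triangular and bounded. For this approximating pair, $u$ is the normalization of $g$ and $z=\ell_{22}Qg'$, so the asserted bounds hold.

The quantities in the lemma have Lipschitz constants $N^C$ where $S,S^{-1},R\le N$, which is an overwhelming event. They also have polynomially bounded moments. Since $D$ is arbitrary, the lemma follows.
\end{proof}

The functions $f_a$ and $f_c$ are only measurable. The next lemma shows that their oscillations on very small scales average out.

\begin{lemma}\label{lem:smooth}
Assume $(H_l)$ and fix $p,D$. Let $h=N^{-D'}$ with $D'$ sufficiently large. For measurable $f$ of size at most $1$, measurable $|\Psi|\le1$, and distinct indices $i_1,\dots,i_p$,
\[
\big|\av{(f-P_hf)(u_{i_1})\,\Psi(u_{i_2},\dots,u_{i_p})\,F}_{t_l}\big|\le N^{-D}.
\]
Here $F$ is any product of at most $2p$ factors from $z_1,\dots,z_N,S,\lambda$.
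\end{lemma}

\begin{proof}
Put $g=f-P_hf$, $T=t_l$, $r=N^{-D_1}$ and $t_*=T-r$. Exponents $C$ in this proof do not depend on $D_1$ or $D'$. By Mehler's formula, $|g|\le N^C$ and $|\int_Ig|\le N^C\sqrt h$ on every interval $I\subset[-\sqrt N,\sqrt N]$.

\emph{Step 1: freezing the weight and $F$.} Since $\av{\hat\alpha}_t\le C$, we have $\E|V_T-V_{t_*}|+\E[(v_T-v_{t_*})^2]\le Crn_{t_*}$. The mean square change of $y-[y]$ per coordinate is $O(r)$ under $\PP_{t_*}$. By Markov's inequality and the moment bounds, we may replace $\PP_T$ by $\PP_{t_*}$ and $F$ by its value at $t_*$. The error is an arbitrarily small power of $N$ if $D_1$ is large.

Condition on $\F_{t_*}$, and write $y_*,u_*$ for the state. By Lemmas~\ref{lem:transfer} and~\ref{lem:gauss}, we may assume that $S$, $S^{-1}$, $\beta^{-1}$ and $[f_b(u_*)]^{-1}$ are at most $N$, and that $\max_i|u_{*i}|\le N^{1/4}$.

\emph{Step 2: Gaussian approximation in total variation.} The vector $\tilde y_t=e^{(t-t_*)/2}y_t$ has the same normalization as $y_t$. Up to time $T$ it makes finitely many centered Gaussian steps with variances $\Delta_i\beta_i(\tilde y_i)$, where $r\le\sum_i\Delta_i\le2r$. Each function $\beta_i$ is either constant or equals $y\mapsto[f_b(u(y))]$.

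Modify each $\beta_i$ outside a ball of radius $N^{-C}$ around $y_*$, so that it is globally $N^C$-Lipschitz and $|\beta_i/\beta_i(y_*)-1|\le1/N$. By Doob's inequality, this changes the path with probability at most $N^Cr$.

Let $p(w;\cdot)$ be the density of $\mathcal N(0,wI)$ and $w_i=\sum_{k\ge i}\Delta_k\beta_k$. For measurable $|\Upsilon|\le1$, put
\[
\Upsilon_i(y)=\int\Upsilon(y')\,p(w_i(y');y'-y)\,dy',
\]
with $\Upsilon_i=\Upsilon$ after the last step. The conditional mean of $\Upsilon_{i+1}(\tilde y_{i+1})$ given $\tilde y_i=y$ is the same integral with variance $w_i(y')+\Delta_i(\beta_i(y)-\beta_i(y'))$.

Every variance $w$ between these two is within a factor $1\pm1/N$ of $w_i(y_*)$. Hence $p(w;\cdot)\le Cp((1+1/N)w_i(y_*);\cdot)$. Also $|\partial_wp(w;x)|\le w^{-1}(N+|x|^2/w)p(w;x)$. The two integrals thus differ by at most $N^C\Delta_i(\sum_{k\ge i}\Delta_k)^{-1/2}$, and these errors sum to at most $N^C\sqrt r$. The same estimate replaces $w_0(y')$ by $w_0(y_*)$ in $\Upsilon_0(y_*)$. So $\tilde y_T$ is within $N^C\sqrt r$ in total variation of $\mathcal N(y_*,wI)$, where $r/N\le w\le Cr$.

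\emph{Step 3: averaging over a rotation.} Let $E$ consist of the vectors orthogonal to $\mathbf1$ that vanish at $i_2,\dots,i_p$. Let $E'\subset E$ consist of those that also vanish at $i_1$. Choose a unit vector $e\in E$ orthogonal to $E'$, and let $e'$ be the normalized projection of $u_*$ onto $E'$. Then $|e_{i_1}|\ge1/2$ and $e'\cdot u_*\ge\sqrt N/2$.

Let $O_\vartheta$ rotate the plane spanned by $e,e'$ through an angle $\vartheta\in[0,r]$. It commutes with normalization and fixes coordinates $i_2,\dots,i_p$. It changes $\mathcal N(y_*,wI)$ by at most $N^C\sqrt r$ in total variation. We may therefore replace $g(u_{i_1})$ by $r^{-1}\int_0^rg((O_\vartheta u)_{i_1})\,d\vartheta$.

Outside probability $N^Cr$ we have $|u-u_*|\le1$. Then $\vartheta\mapsto(O_\vartheta u)_{i_1}$ has first derivative of modulus at least $1$ and second derivative of modulus at most $\sqrt N$. Integration by parts bounds the average by $N^C\sqrt h/r$. Take $h\le r^4$ and $D_1$ large.
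\end{proof}

Define the fluctuation fields
\[
X(f)=[f(u)]-\G(f),\qquad Y(f)=[f(u)z],\qquad Z(f)=[f(u)(z^2-1)].
\]

\begin{proposition}\label{prop:conc}
For large $N$, $(H_l)$ holds for every $l$. At every time, and for every measurable $f$ of size at most $1$,
\[
s,\ \lambda,\ X(f),\ Y(f),\ Z(f)\ \prec\ N^{-1/2}.
\]
\end{proposition}

\begin{proof}
Assume $(H_l)$ and consider times up to $t_l$. Fix an even $p$, put $g=f-P_hf$, and expand $\av{[g(u)z^m]^p}$ over neuron indices. Terms in which some index occurs exactly once are negligible by Lemma~\ref{lem:smooth}. The remaining $O(N^{p/2})$ terms are each $O_\prec(N^{-p})$. Since $P_hf$ is tame, Lemma~\ref{lem:gauss} extends to measurable $f$. In particular $\beta-1,\hat\gamma\prec N^{-1/2}$ at grid times.

We have $V^y_l-1=\sum_{j<l}\eps_je^{-(t_l-t_{j+1})}(\beta_j-1)$. Terms with $t_l-t_{j+1}>\log N$ sum to $O(1/N)$, and Lemma~\ref{lem:transfer} applies to the others. Hence $s\prec N^{-1/2}$. Since $[z^2]=R-[v]^2/V-\lambda^2S$, we get
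\begin{equation}\label{eq:alphapsi}
[z^2]=1-\psi^2+O_\prec(N^{-1/2}),\qquad \hat\alpha_j=\kappa(1-\psi_j^2)+O_\prec(N^{-1/2})\quad(l_0\le j\le l).
\end{equation}

It remains to bound $\psi$, which vanishes up to $l_0$. Put $x_j=\av{\psi^{2p}}_j$. Convexity of $(x,V)\mapsto x^{2p}/V^{p-1}$ and $(H_l)$ give
\[
(\rho^2+\eps\kappa_0)x_{j+1}\le\rho^2x_j+\eps\av{\hat\gamma^{2p}/\hat\alpha^{p-1}}_j,
\]
where the quotient is $0$ if $\alpha=0$. On $\{\hat\alpha\ge N^{-\delta}\}$ the quotient is $O_\prec(N^{-p+p\delta})$. On the complement it is at most $C^pN^{-\delta}$, because $\gamma^2\le C\alpha$. There \eqref{eq:alphapsi} also gives $\psi^2\ge1/2$, apart from a negligible event. For large $N$ the last expectation is thus at most $\kappa_0x_j/2+N^{-p+2p\delta}$.

Induction gives $x_j\le2\kappa_0^{-1}N^{-p+2p\delta}$, so $\psi\prec N^{-1/2}$. This proves the asserted bounds at $t_l$. It also gives $\av{\hat\alpha}_l=\kappa+O(N^{-1/4})\ge\kappa_0$ above a threshold for $N$ that does not depend on $l$. Hence $(H_{l+1})$ holds.
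\end{proof}

\section{Finite Width Corrections}\label{app:corr}

This appendix proves Theorem~\ref{thm:step}. At time $t=t_j+r$ within step $j\ge l_0$, write
\[
\rho=e^{-r/2},\qquad \eps=1-\rho^2,\qquad \chi=\rho^2+\kappa\eps,\qquad \kappa_t=\kappa/\chi .
\]
A superscript $0$ denotes the value at $t_j$. Extend the coefficients to intermediate times by using these parameters in \eqref{eq:rec}. Since $\dot\chi/\chi=\kappa_t-1$, differentiation gives
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\theta_n&=-(1+\tfrac n2)\theta_n+\rho^n,\qquad\quad
\dot\eta_n=-(\tfrac{n+1}2+\kappa_t)\eta_n+\rho^{n+1}/\chi,\\
\dot\omega_n&=-\tfrac n2\omega_n+\rho^{n+2}\chi^{-2}(a_n-\kappa\theta_n^0b_n),\\
\dot m_2&=4-2m_2+2\textstyle\sum_{n\ge3}b_n^2(\rho^2\theta_n^0+\eps),\\
\dot m_3&=(1+\kappa_t)(1-m_3)+2\chi^{-1}\textstyle\sum_{n\ge2}c_n^2(\rho^2\eta_n^0+\eps).
\end{aligned}
\end{equation}
In steps $j<l_0$ we have $\hat\alpha=1$ and $\hat\gamma=0$. There we set $\kappa_t=1$ and omit the last terms in the equations for $\eta,\omega,m_3$. For $j\le0$ we also have $\beta=1$, and omit the last terms for $\theta,m_2$. The calculations below apply to these steps with the corresponding terms absent.

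Since $\chi\ge\max(\rho^2,2\kappa_0)$, equations \eqref{eq:ode} give \eqref{eq:bounds} for $\theta,\eta,\omega,m_2,m_3$. The recurrence for $m_1$ then bounds $m_1$, and hence $\Gamma_l$.

\subsection{Drifts and covariations}

We have $V_t/V^0=\rho^2+\eps\hat\alpha^0$. By Proposition~\ref{prop:conc}, $d\PP_t/d\PP_j=1+O_\prec(N^{-1/2})$, and
\begin{equation}\label{eq:frozen}
\begin{gathered}
\beta-1=X^0(f_b),\qquad \hat\gamma=\chi^{-1/2}Y^0(f_c)+O_\prec(N^{-1}),\\
\hat\alpha-\kappa_t=\rho^2\chi^{-2}\big(X^0(f_a)+Z^0(f_a)-\kappa s^0\big)+O_\prec(N^{-1}).
\end{gathered}
\end{equation}
On exceptional events we use $\hat\alpha\le1+\hat\alpha^0$ and $\hat\gamma^2\le C\hat\alpha$.

Put $dM=dM^y/\sqrt S$ and $d\tilde M=dM^v/\sqrt V-\lambda\,dM^y$. Per coordinate, their variance rates and covariance rate are
\[
\mathsf b=\beta/S,\qquad \mathsf a=\hat\alpha-2\lambda\hat\gamma+\lambda^2\beta,\qquad \mathsf c=(\hat\gamma-\lambda\beta)/\sqrt S .
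\]
It\^o's formula gives the exact equations
\begin{align*}
du&=Q\,dM-\tfrac{\mathsf b}2(1-\tfrac2N)u\,dt,\\
dz&=Q\,d\tilde M-u[z\,dM]-\big((\tfrac{\hat\alpha}2+\tfrac{\mathsf b}N)z+(1-\tfrac2N)\mathsf c\,u\big)dt,\\
dS&=2S[u\,dM]+\big((1-\tfrac1N)\beta-S\big)dt,\\
d\lambda&=S^{-1/2}\big([u\,d\tilde M]+[z\,dM]\big)+\big((1-\tfrac3N)\mathsf cS^{-1/2}+\tfrac12(1-\hat\alpha)\lambda\big)dt .
\end{align*}
To check them, work in $\mathbf1^\perp$, where $Qv=v-y(y\cdot v)/|y|^2$. This expression is unchanged when a multiple of $y$ is subtracted from $v$. It therefore suffices to expand to second order at a point with $y\cdot v=0$.

With $Q_{ii}=1-(1+u_i^2)/N$, the covariation rates of $(u_i,u_i)$, $(u_i,z_i)$ and $(z_i,z_i)$ are
\[
\mathsf bQ_{ii},\qquad \mathsf cQ_{ii}-\mathsf bu_iz_i/N,\qquad \mathsf aQ_{ii}-2\mathsf cu_iz_i/N+\mathsf b[z^2]u_i^2/N .
\]
Let $\D$ denote the drift. Gaussian integration by parts gives $\G(uf')=\G((u^2-1)f)$ and $\G(2uf'-(1+u^2)f'')=-\G(\He_4f)$. For smooth $f$, It\^o's formula and Proposition~\ref{prop:conc} then give
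\begin{equation}\label{eq:drift}
\begin{aligned}
\D X(f)={}&\mathsf bX(\LL f)-\tfrac1{2N}\G(\He_4f)+O_\prec(N^{-3/2}),\\
\D Z(f)={}&\mathsf bZ(\LL f)-\hat\alpha Z(f)+(\lambda^2-2\lambda\hat\gamma)\G(f)-2(\hat\gamma-\lambda)Y(uf-f')\\
&-\tfrac1N\G\big((u^2+\kappa_t(1+u^2))f\big)+O_\prec(N^{-3/2}),\\
\D Y(f)={}&Y(\LL f)-\tfrac12\kappa_tY(f)+O_\prec(N^{-1}),\\
\D s={}&-s+\beta-1+O_\prec(N^{-1}),\\
\D\lambda={}&\hat\gamma-\tfrac12(1+\kappa_t)\lambda+O_\prec(N^{-1}).
\end{aligned}
\end{equation}
The martingale parts of $X(f)$, $Y(f)$ and $Z(f)$ are, respectively,
\begin{gather*}
[(Qf')\,dM],\qquad [(Q(f'z)-[uf]z)\,dM]+[(Qf)\,d\tilde M],\\
[(Q(f'(z^2-1))-2[ufz]z)\,dM]+2[Q(fz)\,d\tilde M].
\end{gather*}
Let $\mathcal B$ denote $N$ times the covariation rate. We use $[F\,QF']=[FF']-[F][F']-[uF][uF']$. Up to $O_\prec(N^{-1/2})$,
\begin{equation}\label{eq:br}
\begin{gathered}
\mathcal B(X(f),X(g))=\sum_{n\ge3}nf_ng_n,\qquad \mathcal B(Y(f),Y(g))=\sum_{n\ge2}(n+\kappa_t)f_ng_n,\\
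\mathcal B(s,s)=4,\qquad \mathcal B(\lambda,\lambda)=1+\kappa_t,\\
\mathcal B(Z(f),X(g))=\mathcal B(s,X(f))=\mathcal B(s,Z(f))=\mathcal B(\lambda,Y(f))=0 .
\end{gathered}
\end{equation}
The errors in \eqref{eq:drift} and \eqref{eq:br} scale with the sizes of the test functions and their derivatives. At most two derivatives occur in total in each term.

\subsection{Solving the moment equations}

Since $dV=(\alpha-V)dt$, any field or product of fields $F$ satisfies
\begin{equation}\label{eq:fk}
\tfrac d{dt}\av F_t=\av{\D F}_t+\Cov_t(\hat\alpha,F).
\end{equation}
The stochastic integrals have conditional mean zero within each step, because their integrands are square integrable by Lemma~\ref{lem:chi}. When $F$ is a product of two $O_\prec(N^{-1/2})$ variables, the covariance term is $O(N^{-3/2+\delta})$.

\begin{lemma}\label{lem:duh}
Let $e_t$ be linear functionals that are bounded on functions of size $1$, uniformly in $t$ for fixed $N$. Suppose that for $f$ in the range of $P_r$, $r>0$,
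\[
\dot e_t(f)=e_t(\LL f)-k_te_t(f)+O(\Delta),
\]
where the error scales with the sizes of $f,f',f''$. Assume that either $k_t\ge1/C$, or $k_t=0$ and $e_t(1)=0$. Then $|e_T(P_hf)|\le C\Delta\log(1/h)$ for $h\le1/2$ and $f$ of size at most $1$.

The same holds for bilinear functionals, with $\LL$ acting on each argument and at most two derivatives in total in the error. It also holds on a finite interval if $e$ vanishes at its left endpoint.
\end{lemma}

\begin{proof}
By Mehler's formula, $\partial^iP_rf$ has size $O(1+r^{-i/2})$ for $i\le2$. If $\G(f)=0$, which we may assume when $k_t=0$, there is an additional factor $e^{-r/2}$. Differentiate $\exp(-\int_t^Tk)\,e_t(P_{T-t+h}f)$ in $t$ and integrate. The initial term vanishes, and the rest is at most $C\Delta\int_0^\infty e^{-r/C}(1+(r+h)^{-1})\,dr$. The bilinear case is identical.
\end{proof}

Write $\approx$ for equality up to $O(N^{-1/2+\delta})$ for every $\delta>0$, uniformly in time. To prove a formula $N\av F\approx H$, we check that $H$ solves the leading part of \eqref{eq:fk}. We then apply Lemma~\ref{lem:duh} to the difference, with $h=N^{-D'}$.

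This proves the formula for $P_hf$. When $F$ is linear in $f$, Lemma~\ref{lem:smooth} lets us replace $P_hf$ by $f$ on the left. Each linear right side below has the form $\sum k_nf_n$ with $\sum nk_n^2\le C$, by \eqref{eq:bounds} and $\sqrt n\,b_n=2c_{n-1}$. It therefore changes by $O(\sqrt h)$.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{Step 1: covariances of the fields.} We claim that
\begin{equation}\label{eq:cov}
N\av{X(f)X(g)}\approx\sum_{n\ge3}f_ng_n,\qquad N\av{Y(f)Y(g)}\approx\sum_{n\ge2}f_ng_n,\qquad N\av{Z(f)X(g)}\approx0 .
\end{equation}
In the first two cases the damping rates of the $n$th diagonal mode are $n$ and $n+\kappa_t$. They cancel the sources in \eqref{eq:br}. The third equation has no source. This proves \eqref{eq:cov} for $P_hf,P_hg$.

To remove $P_h$, center the arguments of $X$ and expand in pairs of neuron indices. Off-diagonal terms change negligibly by Lemma~\ref{lem:smooth}. By Proposition~\ref{prop:conc}, the diagonal terms contribute $\G(fg)$, $\G(fg)$ and $0$ respectively, and likewise for the smoothed functions. The right sides differ from these expressions by finitely many Hermite modes. Both sides thus change by the same amount, up to the permitted error.

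\emph{Step 2: correlations with frozen variables.} Let $H\prec N^{-1/2}$ be $\F_j$-measurable, and let $f$ be tame. Apply \eqref{eq:drift}, \eqref{eq:fk} and Lemma~\ref{lem:duh} on $[t_j,t]$. Since $\exp(-\int_{t_j}^t\kappa_{t'}dt')=\rho^2/\chi$, we obtain
\begin{equation}\label{eq:reg}
\begin{aligned}
N\av{HX(f)}_t&\approx N\av{HX(P_rf)}_j,& N\av{Hs}_t&\approx N\av{H(\rho^2s+\eps X(f_b))}_j,\\
N\av{HY(f)}_t&\approx \tfrac{\rho}{\sqrt\chi}N\av{HY(P_rf)}_j,& N\av{H\lambda}_t&\approx \tfrac N{\sqrt\chi}\av{H(\rho^2\lambda+\eps Y(f_c))}_j,\\
N\av{HZ(f)}_t&\approx \tfrac{\rho^2}\chi N\av{HZ(P_rf)}_j .
\end{aligned}
\end{equation}
Here $P_h$ is removed directly, since $f-P_hf$ has negligible size for tame $f$. All test functions arising in Lemma~\ref{lem:duh} are tame after division by their size bounds.

\emph{Step 3: second moments involving $s$ and $\lambda$.} Equations \eqref{eq:frozen}, \eqref{eq:cov} and \eqref{eq:reg} give
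\begin{gather*}
N\av{(\beta-1)X(f)}\approx\sum_{n\ge3}\rho^nb_nf_n,\qquad N\av{(\beta-1)Z(f)}\approx0,\\
N\av{\hat\gamma Y(f)}\approx\chi^{-1}\sum_{n\ge2}\rho^{n+1}c_nf_n .
\end{gather*}
These are the only sources in the equations for $sX(f)$, $sZ(f)$ and $\lambda Y(f)$. In addition to $\LL$, the damping rates are $1$, $1+\kappa_t$ and $\frac12+\kappa_t$. Comparison with \eqref{eq:ode} gives
\begin{equation}\label{eq:mixed}
N\av{sX(f)}\approx\sum_{n\ge3}\theta_nb_nf_n,\qquad N\av{sZ(f)}\approx0,\qquad N\av{\lambda Y(f)}\approx\sum_{n\ge2}\eta_nc_nf_n .
\end{equation}
Using \eqref{eq:reg} again,
\[
N\av{(\beta-1)s}\approx\sum_{n\ge3}b_n^2(\rho^2\theta_n^0+\eps),\qquad N\av{\hat\gamma\lambda}\approx\Pi:=\chi^{-1}\sum_{n\ge2}c_n^2(\rho^2\eta_n^0+\eps).
\]
Together with \eqref{eq:br}, these are the sources for $m_2$ and $m_3$ in \eqref{eq:ode}. Hence $N\av{s^2}\approx m_2$ and $N\av{\lambda^2}\approx m_3$.

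\emph{Step 4: the means.} A first application of Lemma~\ref{lem:duh} shows that $\av{X(f)}$, $\av{Z(f)}$ and $\av s$ are $O(N^{-1+\delta})$. Their products with $\av{\hat\alpha}-\kappa_t$ can therefore be dropped.

Since $\mathsf b-1=\beta-1-s+O_\prec(N^{-1})$, the preceding steps give
\begin{align*}
\tfrac d{dt}N\av{X(f)}\approx{}&N\av{X(\LL f)}-\tfrac12\G(\He_4f)\\
&+\sum_{n\ge3}\Big(-\tfrac n2(\rho^n-\theta_n)b_n+\rho^{n+2}\chi^{-2}(a_n-\kappa\theta_n^0b_n)\Big)f_n .
\end{align*}
The last term comes from the covariance in \eqref{eq:fk}. By \eqref{eq:ode} and $\LL\He_4=-2\He_4$, the functional $\mathcal X$ solves this equation exactly. Thus $N\av{X(f)}\approx\mathcal X(f)$.

For $Z$, the covariance in \eqref{eq:fk} turns $-\av{\hat\alpha Z(f)}$ into $-\av{\hat\alpha}\av{Z(f)}$. Also $(uf-f')_n=\sqrt n\,f_{n-1}$. Therefore
\begin{align*}
\tfrac d{dt}N\av{Z(f)}\approx{}&N\av{Z(\LL f)}-\kappa_tN\av{Z(f)}+(m_3-2\Pi)\G(f)-\G\big((u^2+\kappa_t(1+u^2))f\big)\\
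&-2\sum_{n\ge2}\sqrt n\,(\rho^{n+1}/\chi-\eta_n)c_nf_{n-1}.
\end{align*}
Substitute $\mathcal Z$ in this equation and write $u^2=1+\He_2$. The $\G(\He_2f)$ terms cancel. The $\G(f)$ terms reduce to the equation for $m_3$, and the series reduces to the equation for $\eta_n$. Thus $N\av{Z(f)}\approx\mathcal Z(f)$.

For $s$ we use a full step. Put $F=\E(s^+\mid\F_j)=\rho^2s+\eps(\beta-1)-\eps\beta/N$. Since $V^+$ is $\F_j$-measurable,
\[
\av s_{j+1}=\av F_j+\frac{\eps\,\Cov_j(\hat\alpha,F)}{\rho^2+\eps\av{\hat\alpha}_j}.
\]
By \eqref{eq:frozen}, \eqref{eq:cov} and Step 3, $N\Cov_j(\hat\alpha,F)$ equals the expression in braces in \eqref{eq:rec}, up to $O(N^{-1/2+\delta})$. So $N\av s$ satisfies the recurrence for $m_1$ with error $O(\eps N^{-1/2+\delta})$. The contraction factor is $1-\eps$ and $N\av s_1=-1$. Hence $N\av s_l\approx m_1$.

\emph{Step 5: the growth rate.} At a grid time $l\ge l_0$,
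\[
\hat\alpha=\frac{\kappa+X(f_a)+Z(f_a)}{1+s}=\kappa(1-s+s^2)+(1-s)\big(X(f_a)+Z(f_a)\big)+O_\prec(N^{-3/2}).
\]
Taking expectations and using Steps 3 and 4 gives $N(\av{\hat\alpha}_l-\kappa)\approx\Gamma_l$.

\emph{Step 6: schedules with $\eps_j=1$.} Fix $N$ and $l$. With independent standard Gaussian vectors $g^j$, represent the chain by
\[
v^+=\rho v+(\gamma/\beta)(y^+-\rho y)+\sqrt{\eps(\alpha-\gamma^2/\beta)}\;g^j .
\]
For fixed paths $(y^j)$ and $(g^j)$, the variable $V_l$ is continuous in the schedule. The density of $(y^j)$ is also continuous in the schedule, since $\beta>0$. Lemma~\ref{lem:lyap}, whose proof allows $\eps=1$, bounds $\E V_l^2$ uniformly over schedules. Scheff\'e's lemma and uniform integrability show that $n_l$ is continuous, and hence so is $\E\alpha_l/n_l$. The coefficient $\Gamma_l$ is continuous by dominated convergence. Since our constants are uniform, the theorem extends to $\eps_j=1$.
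\end{proof}

\section{Results for the ReLU Activation Function}\label{app:relu}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Here $f_a=1+\operatorname{sgn}u$, $f_b=u^2+u|u|$ and $f_c=u+|u|$. Thus $\kappa=\chi=1$, $\G(u^2f_a)=1$ and $\G(\He_4(f_a-f_b))=0$. The identities $f_c'=f_a$ and $\LL f_b=f_a-f_b$ give $a_{n-1}=\sqrt n\,c_n$ and $a_n=(1-n/2)b_n$. Parseval's identity gives
\[
\sum_{n\ge1}a_n^2=1,\qquad \sum_{n\ge3}b_n^2=3-\frac8\pi,\qquad \sum_{n\ge3}a_nb_n=1-\frac4\pi,\qquad \sum_{n\ge2}c_n^2=1-\frac2\pi .
\]

At $\mu=0$ we have $\theta=\eta=\omega=0$. Then \eqref{eq:Gmu} reads $\Gamma(0)=m_2-m_3-\sum_{n\ge3}a_nb_n=2-2/\pi$.

For general $\mu$ and $n\ge3$, both $a_n$ and $\omega_n$ are nonpositive multiples of $b_n$. So $\mathcal X(f_a-f_b)$ and the second line of \eqref{eq:Gmu} are nonnegative. Moreover $m_2\ge2$, $\eta_n\le\mu^2$ and $m_3\le2-2/\pi$. Therefore
\[
\Gamma(\mu)\ge(1+\mu^2)m_2-m_3-2\sum_{n\ge2}\eta_na_{n-1}^2\ge\frac2\pi .
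\]

At $\mu=1$, formula \eqref{eq:G1} and $nb_n^2=4c_{n-1}^2$ give
\[
\Gamma(1)=3+\sum_{n\ge3}nb_n^2-\sum_{n\ge2}\frac{4n+2}{n+3}c_n^2=3+10\sum_{n\ge2}\frac{c_n^2}{n+3}.
\]
Standard Gaussians $g,g'$ with correlation $t$ satisfy $\E|gg'|=\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$. By Mehler's expansion this equals $\frac2\pi+\sum_{n\ge2}c_n^2t^n$. Hence
\[
\sum_{n\ge2}\frac{c_n^2}{n+3}=\frac2\pi\int_0^1t^2\big(\sqrt{1-t^2}+t\arcsin t-1\big)\,dt=\frac9{32}-\frac2{3\pi},
\]
which gives $\Gamma(1)=93/16-20/(3\pi)$.
\end{proof}

\end{document}
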